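# Stengle certificates with constant multipliers for the covering problem

Claude

*Autonomous unpublished manuscript*

In this work we ask whether semidefinite variables are needed in the model that Birgin, Gómez, Haeser, Mito and Viana derived from Stengle's Positivstellensatz for covering a compact basic semialgebraic set with $m$ equal balls. We study its lowest level, where all multipliers are non-negative constants and no constraint is repeated in a product. For sets described by linear and spherical inequalities, this level already gives the optimal radius, for every $m$ and in every dimension. For any set with nonempty interior whose description includes a bounding ball, it is asymptotically optimal. For a planar region described by one polynomial without critical zeros and a bounding ball, it wastes only a bounded number of discs, and multipliers of a degree independent of $m$ make the model exact. We also show that the degree cannot be bounded in this way for coverings by general shapes.

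**Keywords:** Covering Problem, Positivstellensatz, Degree Bounds, Voronoi Diagram.

## 1 Introduction

Two nonlinear semidefinite models for covering a compact set $V\subset\mathbb R^n$ with $m$ balls of least common radius were proposed in [2]. Both certify that the uncovered part of $V$ is empty. The first uses Stengle's Positivstellensatz [20], with a sum of squares (s.o.s.) multiplier for each product of distinct constraints. The second uses Putinar's [14], with a multiplier for each constraint. The first model was set aside because of its size, and the experiments with the second stayed visibly above the optimal radius, even with multipliers of degree 18. The present work returns to the first model and asks whether it needs semidefinite variables at all.

The question comes from an unusual feature of that model: it bounds the degree $2d$ of the multipliers, but not the length of the products. Hence the level $d=0$ is not trivial. Constant multipliers are classical in the theorems of Krivine [9] and Handelman [5], and s.o.s. terms of fixed degree are added to them in [10], but there the constraints may be raised to arbitrary powers. Sherali and Adams [19] use each factor once, for binary variables. Recent degree bounds for Putinar's theorem, such as [3, 6], depend on a positivity margin, which vanishes as the radius approaches its optimal value. The bounds in [11] for Stengle's theorem need no margin, but they grow with the number of constraints.

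Let $r_m$ be the optimal squared radius and $r_{m,d}$ the value of the model. We prove the following.

- If $V$ is described by linear and spherical inequalities, as balls and polytopes are, then $r_{m,0}=r_m$ for all $m$ (Theorem 4.1).
- If $V$ has nonempty interior and its description includes a bounding ball, then $r_{m,0}/r_m\to1$ (Theorem 4.2). No regularity is required, so this includes the heart-shaped region of [2].
- If $V=\{g\ge0\}\subset\mathbb R^2$ and $\nabla g\neq0$ wherever $g=0$, there are $d$ and $k$, independent of $m$, such that $r_{m,d}=r_m$ and, when a bounding ball is included, $r_{m+k,0}\le r_m$ (Theorem 5.1).

We are not aware of earlier exactness results for this model at a degree independent of $m$.

Several of our tools are known. Lifting balls to half-spaces is classical [1]. Related reductions were used to test coverings in [12, 15], and products of pairs of lifted ball constraints appear in [4]. For bounded polyhedra, identity (3) below is an explicit form of the relation between Wachspress coordinates [21] and the Izmestiev matrix [7] used by Winter [23, Section 3.4]. Our use of Pólya's theorem follows the strategy of Schweighofer [18], and the divided differences in Section 5 are modeled on Weil's integral formula [22].

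Section 2 contains the preliminaries. In Section 3 we prove a Positivstellensatz for spherical inequalities, which is applied to the covering problem in Section 4. Section 5 deals with smooth planar regions, Section 6 with examples, and Section 7 with conclusions.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $[a]_+:=\max\{0,a\}$. We write $q^\Lambda:=\prod_{i\in\Lambda}q_i$. A polynomial is *multiaffine* if it has degree at most one in each variable. It is *spherical* if it has the form $\alpha\|x\|^2+\langle\beta,x\rangle+\gamma$, where $\alpha$ is any real number, possibly zero. A *bounding ball* is a polynomial $b_M(x):=M-\|x\|^2$ with $M>0$.

## 2 Preliminaries

Throughout the paper, $V=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_v(x)\ge0\}$ is nonempty and compact, and the $g_j$ are polynomials. Given centers $c_1,\dots,c_m$ and a squared radius $r$, let $p_i(x):=\|x-c_i\|^2-r$ and $q=(q_1,\dots,q_\eta):=(p_1,\dots,p_m,g_1,\dots,g_v)$. Let us consider the problem

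$$
\begin{array}{ll}
\underset{c,\,r,\,s}{\text{Minimize}} & r,\\
\text{subject to} & 1+\sum_{\Lambda\subseteq\{1,\dots,\eta\}}s_\Lambda q^\Lambda=0,\\
& s_\Lambda\text{ is s.o.s. of degree at most }2d,\qquad r\ge0.
\end{array}\tag{1}
$$

This is [2, problem (25)] with exponent $b=0$. Its infimum $r_{m,d}\in[0,+\infty]$ depends on the description of $V$ and is nonincreasing in $m$ and $d$. At a feasible point the open balls cover $V$. Hence $r_{m,d}\ge r_m$, where $r_m$ is the least $r$ such that $m$ closed balls of radius $\sqrt r$ cover $V$.

**Definition 2.1.** *A* relation *for a list of polynomials $q$ is a nonzero multiaffine polynomial $\Phi$ with non-negative coefficients such that $\Phi(q(x))=0$ for all $x$. It is a* certificate *if $\Phi(0)>0$.*

Thus, $(c,r)$ is feasible for (1) with $d=0$ exactly when $r\ge0$ and $q$ has a certificate. The next lemma follows by expanding the products.

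**Lemma 2.1.** *Let $\varepsilon\in\mathbb R^\eta$ be non-negative. If $\Phi$ is a relation for $q+\varepsilon$ and $\Phi(\varepsilon)>0$, then $\Phi(\,\cdot+\varepsilon)$ is a certificate for $q$.*

We will use four known results.

**Theorem 2.1.** ([13]) *A polynomial that is positive on the standard simplex coincides there with a form with positive coefficients, of any sufficiently large degree.*

**Theorem 2.2.** ([17]) *If $\{g\ge0\}$ is compact, every polynomial positive on it equals $\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ s.o.s.*

**Theorem 2.3.** ([20, 11]) *If the system $q\ge0$ has no solution, the identity in (1) holds with s.o.s. multipliers whose degrees are bounded in terms of $n$, $\eta$ and the degrees of the $q_i$ only.*

**Theorem 2.4.** ([8]) *Let $\operatorname{cov}(A,\rho)$ be the least number of closed balls of radius $\rho$ that cover $A$. There is $\theta_n>0$ such that $\rho^n\operatorname{cov}(A,\rho)\to\theta_n\operatorname{vol}(A)$ as $\rho\to0^+$, for every compact Jordan measurable $A\subset\mathbb R^n$ of positive volume.*

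Compact semialgebraic sets are Jordan measurable, since their boundaries have dimension less than $n$.

## 3 A Positivstellensatz for spherical inequalities

**Theorem 3.1.** *Let $q_1,\dots,q_\eta$ be spherical polynomials such that the system $q\ge0$ has no solution in $\mathbb R^n$. Then at least one of the following holds.*

*(i) Some non-negative linear combination of the $q_i$ is negative on all of $\mathbb R^n$.*

*(ii) There are arbitrarily small positive vectors $\varepsilon$ such that $q+\varepsilon$ has a relation whose monomials have degree $\eta-n-1$ or $\eta-n$. In particular, $q$ has a certificate.*

*Proof.* Write $q_i=\alpha_i\|x\|^2+\langle\beta_i,x\rangle+\gamma_i$ and assume that (i) fails.

First, $q+\varepsilon\ge0$ has no solution for small $\varepsilon$. If some $\alpha_i<0$, this follows by compactness. Otherwise, the inequalities with $\alpha_i=0$ define a polyhedron that is empty or bounded, because the other $q_i$ are positive far from the origin. An empty polyhedron stays empty after a small relaxation. A nonempty bounded one stays bounded, and compactness applies again.

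Take a small positive $\varepsilon$ and define, for $w=(x,u)\in\mathbb R^{n+1}$,

$$
\ell_i(w):=\alpha_iu+\langle\beta_i,x\rangle+\gamma_i+\varepsilon_i,\qquad f(w):=u-\|x\|^2,\qquad P:=\{w\mid\ell(w)\ge0\}.
$$

Let $a_i:=\nabla\ell_i$. Choosing $\varepsilon$ outside finitely many hyperplanes, we may assume that the $\ell_i$ vanishing at any given point have linearly independent gradients.

The polyhedron $P$ meets the convex set $\{f\ge0\}$. Otherwise, we could separate the image of this set under $\ell$ from the non-negative orthant, obtaining $\lambda\ge0$, $\lambda\ne0$, with $\sum\lambda_i\ell_i\le0$ on $\{f\ge0\}$. Setting $u=\|x\|^2$ would give (i). On the other hand, $f$ has no zero in $P$. Since $P$ is connected, $f>0$ on $P$. Thus, every recession direction of $P$ is a non-negative multiple of $(0,1)$, and $P$ has a vertex.

At a vertex $z$, the set $S(z)$ of active constraints has $n+1$ elements. Let $D_z>0$ be the absolute value of the determinant of their gradients. Each $i\in S(z)$ corresponds to an edge $e(i)$ leaving $z$, with active set $S(e(i))=S(z)\setminus\{i\}$. For an edge $e$ at $z$, let $\tau_{z,e}$ be the cross product of the $n$ vectors $a_j$, $j\in S(e)$, with the sign chosen so that it points from $z$ along $e$. Then $\langle a_i,\tau_{z,e(i)}\rangle=D_z$, and so

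$$
D_z(w-z)=\sum_{i\in S(z)}\ell_i(w)\,\tau_{z,e(i)},\tag{2}
$$

as one checks by taking inner products with each $a_j$, $j\in S(z)$.

Since $f$ is quadratic, $f(w)-f(z)=\frac12\langle\nabla f(w)+\nabla f(z),w-z\rangle$. We take the inner product of (2) with $\frac12(\nabla f(w)+\nabla f(z))$, divide by $\ell^{S(z)}(w)$, and sum over the vertices. This gives

$$
f(w)\sum_z\frac{D_z}{\ell^{S(z)}(w)}=\sum_z\frac{D_zf(z)}{\ell^{S(z)}(w)}+\sum_e\frac{\mu_e}{\ell^{S(e)}(w)},\tag{3}
$$

where $\mu_e$ is the sum of $\frac12\langle\nabla f(w)+\nabla f(z),\tau_{z,e}\rangle$ over the endpoints $z$ of $e$. Let us consider two cases.

(a) If $e$ joins $z=(y,u)$ and $z'=(y',u')$, then $\tau_{z,e}=-\tau_{z',e}=\kappa(z'-z)$ with $\kappa>0$. The terms with $\nabla f(w)$ cancel, and $\mu_e=\kappa\|y'-y\|^2$.

(b) If $e$ is unbounded, then $\tau_{z,e}=(0,\kappa)$ with $\kappa>0$, and $\mu_e=\kappa$.

Hence every $\mu_e$ is a non-negative constant, while $D_zf(z)>0$. Multiplying (3) by $\ell_1\cdots\ell_\eta$ and setting $w=(x,\|x\|^2)$, we obtain the relation in (ii). Lemma 2.1 turns it into a certificate. □

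## 4 The covering problem

We start with the sets to which Theorem 3.1 applies directly.

**Theorem 4.1.** *Assume that $g_1,\dots,g_v$ are spherical. Then $r_{m,0}=r_m$ for every $m\ge1$. Moreover, if $V$ is not contained in a single open ball of radius $\sqrt r$, then every finite covering of $V$ by such balls has a certificate.*

*Proof.* Consider a covering by $m$ open balls of radius $\sqrt r$, which exists for each $r>r_m$. If Theorem 3.1(ii) holds, there is nothing to prove.

Otherwise, $\sum\lambda_ip_i+G<0$ on $\mathbb R^n$, where $\lambda\ge0$ and $G$ is a non-negative combination of the $g_j$. Since $V\neq\emptyset$, we have $\lambda\ne0$, and we normalize $\sum\lambda_i=1$. With $\bar c:=\sum\lambda_ic_i$, convexity gives $\|x-\bar c\|^2-r+G(x)<0$ for all $x$. Thus $\{G\ge0\}$, which contains $V$, lies in one open ball of radius $\sqrt r$. This proves the second statement.

It also shows that $G=\gamma(r'-\|x-c'\|^2)$ for some $\gamma>0$, $c'\in\mathbb R^n$ and $r'<r$. After moving $c_1$ to $c'$, the identity $(r-r')+p_1+G/\gamma=0$ is a certificate. In both cases $r_{m,0}\le r$. □

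Problem (1) describes coverings by open balls, so its infimum is not attained. Relations remove this drawback, and for fixed $n$ they need only polynomially many scalar variables.

**Corollary 4.1.** *Assume that the $g_j$ are spherical and that $V$ is the closure of $\{x\mid g_j(x)>0\text{ for all }j\}$. Let $\Lambda$ range over the subsets of cardinality $0$, $1$, $\eta-n-1$ or $\eta-n$. Then the problem*

$$
\underset{c,\,r,\,\lambda}{\text{Minimize}}\ \ r\quad\text{subject to}\quad\sum_\Lambda\lambda_\Lambda q^\Lambda=0,\quad\sum_\Lambda\lambda_\Lambda=1,\quad\lambda\ge0,\quad r\ge0\tag{4}
$$

*has a solution and its value is $r_m$. Every feasible point gives a covering by closed balls.*

*Proof.* At a feasible point, no $x$ makes all the $q_i$ positive. Hence the closed balls cover a dense subset of $V$, and therefore $V$. Conversely, the previous proof gives relations with the stated support for $q+\varepsilon$, with $r\to r_m$, $\varepsilon\to0$ and bounded centers. It suffices to normalize them and take a convergent subsequence. □

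Let us now turn to general sets. The idea is that a few spare balls can take the place of the s.o.s. multipliers. Let $o_0,\dots,o_{n+1}$ be the points $0,e_1,\dots,e_n,-e_1$, where the $e_j$ are the coordinate vectors, and put

$$
t_l(x):=\|x-o_l\|^2,\qquad T:=t_0+\dots+t_{n+1}>0.
$$

The $t_l$ form a basis of the spherical polynomials.

**Lemma 4.1.** *Let $f_1,\dots,f_s$ be polynomials, one of which is a bounding ball, and let $N$ be a polynomial that is positive on the possibly empty set $\{f_1\ge0,\dots,f_s\ge0\}$. For all large $K$, there are forms $A_0,\dots,A_s$ with positive coefficients such that*

$$
T^KN=A_0(t)+\sum_{i=1}^sA_i(t)f_i .
$$

*Proof.* There are linear forms $\omega,X_1,\dots,X_n,U$ on $\mathbb R^{n+2}$ with $\omega(t)=1$, $X(t)=x$ and $U(t)=\|x\|^2$. Put $Q:=\omega U-\|X\|^2$. For the bounding ball, let $\hat b_M:=M\omega-U$. For $N$ and each of the other $f_i$, let $\hat f:=\omega^{\deg f}f(X/\omega)$. In all cases $\hat f$ is a form and $\hat f(t)=f$.

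Let $y$ be a zero of $Q$ in the standard simplex $\Delta\subset\mathbb R^{n+2}$. If $\omega(y)\ne0$, then $y=t(x)/T(x)$ with $x=X(y)/\omega(y)$. If $\omega(y)=0$, then $X(y)=0$ and all coordinates of $y$ equal $U(y)$, so $\hat b_M(y)<0$. It follows that $\hat N$ is positive at every zero of $\varphi:=Q^2+\sum_i[-\hat f_i]_+^2$ in $\Delta$. By compactness, $\hat N+C\varphi>0$ on $\Delta$ for some $C>0$.

Approximate each $C[-\hat f_i]_+$ uniformly on $\Delta$ by a polynomial $A_i$ that is positive on $\Delta$. If the approximations are close enough, then

$$
A_0:=\hat N+CQ^2-\sum_iA_i\hat f_i
$$

is also positive on $\Delta$. By Theorem 2.1, on $\Delta$ we may replace $A_0$ and the $A_i$ by forms with positive coefficients, of degrees $K+\deg\hat N$ and $K+\deg\hat N-\deg\hat f_i$. Now evaluate at $y=t(x)/T(x)$ and multiply by $T^{K+\deg\hat N}$. □

**Lemma 4.2.** *Let $p'_i:=\|x-c_i\|^2-r'$ for $i=1,\dots,m$, where $r'\ge0$. Suppose that $\Psi(t,p',g)=0$ identically, where the polynomial $\Psi$ has non-negative coefficients, has degree at most $L$ in each $t_l$, is multiaffine in the other variables, and contains a monomial free of $g_1,\dots,g_v$. Then $r_{m+(n+2)L,\,0}\le r'$.*

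*Proof.* Let $r>r'$. Use balls of radius $\sqrt r$ at $c_1,\dots,c_m$, together with $L$ copies of the ball centered at each $o_l$. Then $p'_i=p_i+(r-r')$, and $t_l=p+r$ for each copy $p$ at $o_l$. Using different copies for repeated factors $t_l$ makes $\Psi$ multiaffine. The monomial free of the $g_j$ is positive at the vector of shifts, so Lemma 2.1 applies. □

**Theorem 4.2.** *Assume that $V$ has nonempty interior and that one of the $g_j$ is a bounding ball. Then $r_{m,0}/r_m\to1$ as $m\to\infty$.*

*Proof.* Fix $\delta\in(0,1)$. By Vitali's covering theorem and compactness, $V$ is covered by finitely many open balls $B_a=\{P_a<0\}$, of possibly different radii, with total volume less than $(1+\delta)\operatorname{vol}(V)$. Here each $P_a$ is spherical. Lemma 4.1, with $N=-1$, gives

$$
T^K+A_0(t)+\sum_aA_a(t)P_a+\sum_jA'_j(t)g_j=0.\tag{5}
$$

Let $L$ bound the degrees in $t$ in this identity.

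Let $\rho$ be smaller than all the radii of the $B_a$, and cover each closure $\bar B_a$ by its own family of $\operatorname{cov}(\bar B_a,\rho)$ closed balls of radius $\rho$. Take $r'$ slightly larger than $\rho^2$, and let $p'_{(a)}$ be the list of polynomials $\|x-c\|^2-r'$ of that family. By Theorem 4.1, the list $(p'_{(a)},-P_a)$ has a certificate, which we write as

$$
E_a(p'_{(a)})=W_a(p'_{(a)})\,P_a .
$$

Here $E_a$ and $W_a$ are multiaffine with non-negative coefficients, and $E_a(0)>0$. The left-hand side is positive far from the origin, so $W_a\neq0$.

Multiply (5) by $\prod_aW_a(p'_{(a)})$ and replace each $W_aP_a$ by $E_a$. Since the families use different variables, the result satisfies the hypotheses of Lemma 4.2. Letting $r'\to\rho^2$, we get

$$
r_{m,0}\le\rho^2\quad\text{whenever}\quad m\ge(n+2)L+\sum_a\operatorname{cov}(\bar B_a,\rho).
$$

As $L$ does not depend on $\rho$, Theorem 2.4 allows the choice $\rho^n=(1+\delta)\theta_n\operatorname{vol}(V)/m$ for large $m$. The same theorem gives $r_m^{n/2}\ge(1-\delta)\theta_n\operatorname{vol}(V)/m$ for large $m$. Since $\delta$ is arbitrary, the result follows. □

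## 5 Smooth planar regions

Theorem 4.2 allows a waste of $o(m)$ balls. In this section we show that a bounded waste suffices for smooth planar regions, which need not be convex or connected.

**Theorem 5.1.** *Let $V=\{g\ge0\}\subset\mathbb R^2$ be nonempty and compact, and assume that $\nabla g\ne0$ wherever $g=0$. There are integers $k$ and $d$, depending only on the description of $V$, such that the following hold for every $m\ge1$.*

*(i) If $V$ is described by $g$ and a redundant bounding ball, then $r_{m+k,0}\le r_m$.*

*(ii) With or without the bounding ball, $r_{m,d}=r_m$.*

We orient $\partial V=\{g=0\}$ with $V$ on its left, and denote by $\tau(y)$ the unit tangent, by $\nu(y)$ the inner unit normal, and by $ds$ the arc length. The polynomial map

$$
h(x,y):=\int_0^1\nabla g(y+\xi(x-y))\,d\xi
$$

satisfies $g(x)-g(y)=\langle h(x,y),x-y\rangle$ and $h(y,y)=\nabla g(y)$. A dot will denote the derivative in $y$ along $\partial V$. For $y\in\partial V$, define

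$$
H(x,y):=\det(\tau,h)+\det(x-y,\dot h),
$$

so that $H(y,y)=\|\nabla g(y)\|>0$. The kernel $H$ may be negative away from the diagonal, and the first lemma corrects this.

**Lemma 5.1.** *There is a finite sum $B(x,y)=\sum_l\pi_l(x)\beta_l(y)$, with $\pi_l$ polynomial and $\beta_l$ continuous on $\partial V$, such that, for all $x\in V$,*

$$
H(x,y)-B(x,y)\|x-y\|^2>0\ \text{ for all }y\in\partial V,\qquad\int_{\partial V}B(x,y)\,ds>0.\tag{6}
$$

*Proof.* Let us first satisfy (6) at a single point $x$, with a continuous function $\beta(y)$ in place of $B(x,y)$.

Suppose that $x$ is interior. Put $z:=y-x$ and $\psi:=\det(z,h)$. Then $H=2\det(\tau,h)-\dot\psi$ and $\langle z,h\rangle=-g(x)$. Using the planar identity

$$
\|z\|^2\det(\tau,h)=\langle z,\tau\rangle\det(z,h)-\langle z,h\rangle\det(z,\tau),
$$

we get

$$
\frac{H}{\|z\|^2}=-\frac{d}{ds}\left(\frac{\psi}{\|z\|^2}\right)+2g(x)\frac{\det(z,\tau)}{\|z\|^4}.
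$$

The field $z/\|z\|^4$ has divergence $-2/\|z\|^4$, so the divergence theorem on $\mathbb R^2\setminus V$ yields

$$
\int_{\partial V}\frac{H(x,y)}{\|x-y\|^2}\,ds=4g(x)\int_{\mathbb R^2\setminus V}\frac{dy}{\|x-y\|^4}>0.
$$

Hence we may take $\beta=H/\|x-y\|^2-\delta$, with $\delta>0$ small.

Suppose now that $x\in\partial V$. Since $H(x,x)>0$, the function $H/\|x-y\|^2$ tends to $+\infty$ as $y\to x$, and its integral is $+\infty$. Hence we may take $\beta=\min\{H/\|x-y\|^2,C\}-1$, with $C$ large.

In both cases, the same $\beta$ works in a neighborhood of $x$. Conditions (6) are preserved by convex combinations, so a finite partition of unity on $V$ gives $B$ with continuous $\pi_l$. The inequalities are strict on compact sets, so the $\pi_l$ can be replaced by polynomials. □

The second lemma makes the Voronoi edges uniformly transversal to the boundary, at no cost in the radius.

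**Lemma 5.2.** *Let $\rho$ be sufficiently small, depending only on $V$. If $m$ open discs of radius $\rho$ cover $V$, they can be chosen with distinct centers such that:*

*(a) no point has four nearest centers, and no point of $\partial V$ has three;*

*(b) if $c_i$ and $c_j$ are both nearest to $y\in\partial V$, then $|\langle c_j-c_i,\tau(y)\rangle|\ge\|c_j-c_i\|/401$.*

*Proof.* Let $\zeta$ be the signed distance to $\partial V$, positive inside $V$. By smoothness, $\zeta(x)=\langle x-y,\nu(y)\rangle+O(\|x-y\|^2)$, uniformly for $y\in\partial V$. Put $\delta:=1/100$.

We may assume that every disc meets $V$. Project each center onto the closed convex hull of the part of $V$ in its disc. This preserves the covering, and the expansion of $\zeta$ gives $\zeta(c)\ge-O(\rho^2)>-\delta\rho/4$ for every new center $c$.

Call a center *shallow* if $\zeta(c)\le\delta\rho$. Suppose that two shallow centers are at distance at most $2\delta\rho$. Then both lie within $3\delta\rho$ of some $y\in\partial V$. The points of $V$ in their discs have the form $y+\rho(a\tau+b\nu)$, with $R:=\sqrt{a^2+b^2}\le1+3\delta$ and $b\ge-\delta$. Since $|a|+b\ge R-2\delta$, we have

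$$
(|a|-\tfrac12)^2+(b-\tfrac12)^2\le R^2-R+2\delta+\tfrac12<1.
$$

Thus, the two centers can be replaced by $y+\frac\rho2(\nu\pm\tau)$, which are not shallow. After finitely many replacements, any two shallow centers are more than $2\delta\rho$ apart. The properties obtained so far survive small perturbations, so we can also arrange distinct centers and (a).

To prove (b), write $c_i-y=a_i\tau+b_i\nu$, so that $b_i=\zeta(c_i)+O(\rho^2)$, and likewise for $j$. If both centers are shallow, then $|b_i-b_j|\le\frac32\delta\rho\le\frac34\|c_i-c_j\|$, which implies (b). Otherwise $b_i+b_j\ge\delta\rho/2$. From $a_i^2+b_i^2=a_j^2+b_j^2<\rho^2$ we then get $|b_i-b_j|\le400|a_i-a_j|$, which again implies (b). □

Let us now build the certificate.

*Proof of Theorem 5.1.* Assume first that $m$ is large, and take $\rho$ with $r_m<\rho^2\le2r_m$. A grid covering shows that $r_m=O(1/m)$, so $\rho$ is small and $m=O(\rho^{-2})$. Choose centers as in Lemma 5.2. In this proof, $p_i:=\|x-c_i\|^2-\rho^2$ and $p_0:=g$. Put $h_i(x,y):=x+y-2c_i$ and $h_0:=h$, so that $p_i(x)-p_i(y)=\langle h_i,x-y\rangle$ for $i=0,\dots,m$. Let $D_{ij}:=\det(h_i,h_j)$.

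**Step 1: An identity on the Voronoi diagram.** The parts of the Voronoi edges in $V$, together with $\partial V$, form a finite plane graph in which every vertex has degree three. Since $\rho$ is small, every component of $\partial V$ contains a vertex. We label each face in $V$ by its nearest center, and each face outside $V$ by $0$.

Let $y$ be a vertex whose faces have labels $i,j,l$ in counterclockwise order. Three vectors in the plane satisfy $D_{jl}h_i+D_{li}h_j+D_{ij}h_l=0$. Taking the inner product with $x-y$, we get the following identity of rational functions of $x$:

$$
\frac{D_{ij}}{p_ip_j}+\frac{D_{jl}}{p_jp_l}+\frac{D_{li}}{p_lp_i}+\frac{N_y}{p_ip_jp_l}=0,
$$

where $N_y:=-D_{jl}\,p_i(y)-D_{li}\,p_j(y)-D_{ij}\,p_l(y)$. Summing over the vertices gives

$$
\sum_{\text{edges }e}\frac{N_e}{p_ip_j}+\sum_{\text{vertices }y}\frac{N_y}{p_ip_jp_l}=0.\tag{7}
$$

Here $N_e:=D_{ij}(x,y)-D_{ij}(x,y')$ if $e$ runs from $y$ to $y'$, with $i$ on its right and $j$ on its left.

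**Step 2: The numerators.** For an interior edge and an interior vertex we have, respectively,

$$
N_e=2\det(y'-y,\,c_j-c_i),\qquad N_y=-4p_i(y)\det(c_j-c_i,\,c_l-c_i).
$$

Both are non-negative constants. Indeed, $c_j-c_i$ points to the left of $e$, the centers around a vertex have the same cyclic order as their cells, and $p_i(y)<0$.

For a boundary arc $e$ in the cell of $c_j$, differentiating $\det(h_j,h)$ along $e$ gives

$$
N_e=\int_e\big(H(x,y)+2\det(y-c_j,\dot h)\big)\,ds .
$$

For a boundary vertex $y$, where $\partial V$ passes from the cell of $c_i$ to that of $c_j$, the counterclockwise order is $j,i,0$. Hence

$$
N_y=\gamma_y\det(w_y,h(x,y)),\qquad w_y:=\frac{c_j-c_i}{\|c_j-c_i\|},\qquad\gamma_y:=2|p_i(y)|\,\|c_j-c_i\|\le4\rho^3 .
$$

The direction of passage and Lemma 5.2(b) give $\langle w_y,\tau(y)\rangle\ge1/401$. There are at most $3m$ Voronoi edges, and each meets $\partial V$ at most $\deg g$ times. Therefore $\sum_y\gamma_y=O(\rho)$.

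**Step 3: Making the boundary numerators positive.** By compactness, there is a constant $C_0$ such that

$$
\det(w,h(x,y))+C_0\|x-y\|^4>0\tag{8}
$$

for all $x\in V$, $y\in\partial V$ and unit vectors $w$ with $\langle w,\tau(y)\rangle\ge1/401$. This is because, at $x=y$, the determinant equals $\|\nabla g(y)\|\langle w,\tau(y)\rangle>0$.

In (7), replace the numerators of the boundary arcs and boundary vertices by

$$
N'_e:=N_e-p_j\int_eB(x,y)\,ds,\qquad N'_y:=N_y+C_0\gamma_y\,p_ip_j,
$$

and add the term $N_0/g$, where

$$
N_0:=\int_{\partial V}B(x,y)\,ds-C_0\sum_y\gamma_y .
$$

These changes cancel, so the sum is still zero.

Let $O(\rho)$ now stand for a polynomial in $x$ of bounded degree with coefficients of order $\rho$, uniformly in the covering. If $y\in\partial V$ is in the cell of $c_j$, then $\|y-c_j\|<\rho$ and $p_j=\|x-y\|^2+O(\rho)$. Hence

$$
\begin{aligned}
N'_e&=\int_e\big(H-B\|x-y\|^2+O(\rho)\big)\,ds,\\
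N'_y&=\gamma_y\big(\det(w_y,h)+C_0\|x-y\|^4+O(\rho)\big),\\
N_0&=\int_{\partial V}B\,ds+O(\rho).
\end{aligned}
$$

Viewed as polynomials in $x$, the left-hand sides in (6) and (8) form a compact set that does not depend on the covering. For a suitable fixed degree bound, it lies in the open convex cone of polynomials that are positive on $V$. Thus, it lies in the interior of a polytope contained in this cone. Let $F_1,\dots,F_s$ be the vertices of that polytope. For small $\rho$, each of $N'_e$, $N'_y$ and $N_0$ is a non-negative combination of $F_1,\dots,F_s$, and the combination for $N_0$ is nonzero.

Multiplying by $g\,p_1\cdots p_m$, and writing $p=(p_1,\dots,p_m)$, we arrive at

$$
g\,\Phi_0(p)+\sum_{a=1}^sF_a\,\Phi_a(p)=0.\tag{9}
$$

The $\Phi_a$ are multiaffine with non-negative coefficients, and $\Phi_1,\dots,\Phi_s$ are not all zero. The polynomials $F_a$ depend only on $V$ and $g$, and (9) holds for all $m\ge m_0$, where $m_0$ also depends only on them.

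**Step 4: Conclusion.** For (i), apply Lemma 4.1 to each $F_a$, with the polynomials $g$ and $b_M$ and a common exponent $K$. Multiply (9) by $T^K$ and substitute. The resulting identity satisfies the hypotheses of Lemma 4.2, with $L$ independent of $m$ and $\rho$. Letting $\rho^2\to r_m$, we get $r_{m+4L,0}\le r_m$ for $m\ge m_0$. By monotonicity, $k:=4L+m_0$ works for every $m$.

For (ii), Theorem 2.2 gives $F_a=\delta+\sigma_{a,0}+\sigma_{a,1}g$, with $\delta>0$ and fixed s.o.s. polynomials $\sigma_{a,0},\sigma_{a,1}$. Let $r>\rho^2$. Substitute these expressions and $p_i=(\|x-c_i\|^2-r)+(r-\rho^2)$ in (9), and expand. A positive constant term appears. Dividing by it gives the identity in (1), with multipliers of degree independent of $m$ and $r$. Hence $r_{m,d}=r_m$ for $m\ge m_0$. By Theorem 2.3, we can increase $d$ so that the same holds for the finitely many $m<m_0$. □

## 6 Examples

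**The unit disc.** The test problem of [2] is to cover the disc $g=1-\|x\|^2\ge0$ with three discs. Its optimal value is $0.75$, and the best value reported there is $0.76712$, obtained with Putinar's model and $2d=18$. Let $c_1,c_2,c_3$ be equally spaced on the circle of radius $1/2$ about the origin, and let $r=3/4$. With $u=\|x\|^2$, we have $\sum_ip_i=3(u-\frac12)$ and $\sum_{i<j}p_ip_j=3(u-1)(u-\frac14)$. Therefore

$$
p_1p_2+p_1p_3+p_2p_3+g\,(p_1+p_2+p_3)+\tfrac34\,g=0 .
$$

After normalization, these seven coefficients give a solution of (4). By Lemma 2.1, they also give a certificate for every $r>3/4$.

**The bounding ball cannot be omitted.** Suppose that $V$ is described by a single polynomial $g$. A certificate then reads $E(p)+W(p)g=0$, where $E$ and $W$ are nonzero and have non-negative coefficients. The leading forms of $E(p)$ and $W(p)$ are positive multiples of powers of $\|x\|^2$, so the same must hold for $-g$. For the ellipse $g=1-x_1^2-2x_2^2$, it follows that $r_{m,0}=+\infty$ for every $m$. Once a redundant bounding ball is added, Theorem 5.1 gives $r_{m+k,0}\le r_m$.

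**Other shapes.** It is noted in [2] that the balls may be replaced by other semialgebraic sets. Let us show that the degree of the multipliers cannot then be bounded independently of the number of sets. The local obstruction we use is standard; see [16]. Fix a positive definite form $R$ of degree six in three variables that is not s.o.s., for instance the Motzkin form plus a small positive multiple of $\|x\|^6$.

**Proposition 6.1.** *Let $Z:=\{1,\dots,k\}^3$, and let $V:=[\frac12,k+\frac12]^3$ be described by its six linear inequalities. For $\varepsilon>0$ and $z\in Z$, put*

$$
p_z(x):=R(x-z)\big(\|x-z\|^2-\tfrac45\big)-\varepsilon .
$$

*The $k^3$ translates $\{p_z<0\}$ cover $V$. For some $\varepsilon>0$, every identity $1+\sum s_\Lambda q^\Lambda=0$ with s.o.s. multipliers for this covering has a multiplier of degree at least $2k$.*

*Proof.* Every point of $V$ is at squared distance at most $3/4$ from $Z$, which proves the first claim. Suppose that an identity with multipliers of degree at most $2k-2$ exists for every $\varepsilon>0$. Absorb the constant $1$ in $s_\emptyset$, normalize the multipliers, and let $\varepsilon\to0$ along a subsequence. We obtain $\sum s_\Lambda q^\Lambda=0$ for $\varepsilon=0$, with s.o.s. multipliers that are not all zero.

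Fix $z\in Z$. All constraints except $p_z$ are positive at $z$. Write the identity as $E+Wp_z=0$, according to whether a product contains $p_z$. The lowest homogeneous part of $E$ at $z$ is s.o.s., because the lowest parts of squares with positive weights cannot cancel. If $W(z)>0$, this part would be a positive multiple of $R$, which is impossible. Hence $W(z)=E(z)=0$, so every $s_\Lambda$ vanishes at $z$.

Taking one nonzero square in a nonzero multiplier, we find a nonzero polynomial of degree at most $k-1$ that vanishes on $\{1,\dots,k\}^3$. This is a contradiction. □

## 7 Conclusions

We showed that, in Stengle's covering model, the products of the constraints can replace the semidefinite variables. The replacement is exact for sets described by spherical inequalities. When a bounding ball is included, it is asymptotically exact for every set with nonempty interior, and it costs a bounded number of discs for the smooth planar regions of Section 5. For those regions, one fixed degree is exact for all $m$.

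Problem (4) fits the two-level Augmented Lagrangian method of [2], with a simplex in place of the semidefinite cones, and its multipliers $\lambda$ are bounded. Its equations have high degree, however, and we have not tested it numerically. We do not know whether $k=0$ is possible in Theorem 5.1 for large $m$, nor whether that theorem extends to singular boundaries or to $n\ge3$, where we have no substitute for Lemma 5.2.
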